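# The number of experiments needed for optimal control of continuous-time symmetric systems with unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghavian, Dörfler and Johansson showed that the linear-quadratic optimal input of an unknown symmetric system can be learned at a linear rate from time-reversed experiments. We determine the best possible rate when the number of channels $m$ is large. If the weighted gain is at most $\gamma$, a conjugate gradient iteration with an odd number $N$ of noise-free experiments has relative optimality gap at most $1/\sinh^2(N\operatorname{arsinh}(1/\gamma))$. Our main result is a matching lower bound for all deterministic methods on symmetric convolution systems with unit weights, even with exact measurements and unrestricted inputs. For fixed $\gamma$, the exponent is sharp as $m/N\to\infty$, the constant is sharp as $m/N^3\to\infty$, and a small gap $\varepsilon$ costs $\Theta(\min\{m,\log(1/\varepsilon)\})$ experiments. Without symmetry, deterministic methods need order $m$ experiments. We also learn the infinite-horizon gain without a small-gain or stability condition, assuming exact data, stabilizability, detectability and an exciting initial state.

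## 1 Introduction

The finite-horizon linear-quadratic problem asks for the input $u^\star$ that minimizes

$$
J(u)=\frac12\int_0^{t_f} y'(t)Qy(t)+u'(t)Ru(t)\,dt,\qquad Q\succeq0,\quad R\succ0, \tag{1}
$$

where $y$ is the output of a linear time-invariant plant with $m$ inputs and $m$ outputs. When no model is available, $u^\star$ has to be found by experiments. One free response and $m$ step responses identify the plant. A direct method therefore saves experiments only if it needs fewer than $m+1$. This paper determines how large the saving can be.

### 1.1 State-of-the-art

#### 1.1.1 Learning by time reversal

Time-reversed experiments have long been used to evaluate adjoints [2, 3]. For externally symmetric plants, Taghavian, Dörfler and Johansson [1, Theorem 1] proved that a relaxed fixed-point iteration converges to $u^\star$ using two experiments per step. For weighted gain $\gamma$, their best guaranteed contraction factor is $(1+\gamma^{-4})^{-1/2}$, and a safe step size requires a bound on $\gamma$. Their infinite-horizon result [1, Theorem 4] assumes a small peak-to-peak gain.

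For general plants, the gradient can be measured with $m^2$ experiments [4] or estimated with one randomized experiment. Aarnoudse and Oomen [5] combine both kinds of gradient with conjugate directions in discrete time. Taghavian and Sjölund [6] characterize the plants that a change of input and output coordinates makes symmetric.

#### 1.1.2 Lower bounds

Krylov methods are worst-case optimal when an unstructured matrix is accessed through matrix-vector products. This goes back to Nemirovsky [7], and recent work covers randomized methods [8, 9]. It is also known that products with the transpose are indispensable in that model [8, 10].

These bounds do not apply to experiments on a time-invariant plant. One experiment reveals the responses to all delays of its input, and these span an infinite-dimensional space. In particular, a hard matrix used as a static plant is identified by a single piecewise constant input. Statistical limits such as [11] concern noisy data and address a different question.

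### 1.2 Contributions

#### 1.2.1 Optimal convergence rate

Theorem 1 gives a tuning-free guarantee that replaces the order $\gamma^4\log(1/\varepsilon)$ in [1] by $\gamma\log(1/\varepsilon)$ for large $\gamma$. The iteration is the conjugate gradient method, as in [5], and its analysis uses classical tools.

The main new result is Theorem 2. As $m\to\infty$, no deterministic method improves this guarantee on symmetric convolution systems with unit weights, even by a constant factor. The proof rests on a trace inequality that limits what all delays of an input can reveal.

#### 1.2.2 Necessity of symmetry

Without symmetry, a deterministic method with $o(m)$ experiments has asymptotically the same worst-case cost ratio as the zero input, or a worse one (Theorem 3, for fixed $\gamma$ and unit weights).

#### 1.2.3 Measurement noise

If a gain bound is known, a fixed-coefficient iteration attains the optimal guarantee and is unbiased with bounded variance under independent zero-mean noise (Theorem 4). Under arbitrarily small adversarial errors, the lower bound extends to finite-dimensional plants and, for large $m$, to randomized methods (Proposition 1).

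#### 1.2.4 Infinite horizon

With exact data and an exciting initial state, $O(\log(1/\varepsilon))$ experiments give the optimal feedback gain of a stabilizable and detectable symmetric plant to accuracy $\varepsilon$ (Theorem 5).

### 1.3 Notation

A prime denotes transposition. We write $\mathcal L_2^m=L_2((0,t_f);\mathbb R^m)$, and all unmarked norms are Euclidean, $L_2$ or induced. A vector is identified with the corresponding constant signal. Time reversal is $\mathcal Ju(t)=u(t_f-t)$, and integration is $\mathcal Vu(t)=\int_0^tu$. The operator $\mathcal D_\tau$ delays a signal by $\tau$, pads it with zeros and truncates it at $t_f$. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$. For $\gamma>0$ we put

$$\theta=\operatorname{arsinh}(1/\gamma).$$

## 2 Preliminaries

A *plant* is a pair $(\mathcal G,d)$ with output

$$
y=\mathcal Gu+d,\qquad \mathcal Gu=Du+g*u,\qquad (g*u)(t)=\int_0^tg(t-\tau)u(\tau)\,d\tau, \tag{2}
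$$

where $g$ is an integrable $m\times m$ kernel and $d\in\mathcal L_2^m$. This includes the finite-dimensional systems

$$
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0\in\mathbb R^n. \tag{3}
$$

For any integrable matrix kernel $g$, Fubini's theorem gives

$$
\langle\mathcal J(g*u),v\rangle=\langle u,\mathcal J(g'*v)\rangle. \tag{4}
$$

### 2.1 The information in an experiment

The next lemma shows that $r$ inputs and all their delays capture at most $r$ dimensions' worth of the constant signals. The argument is in the spirit of Livšic's trace inequality for dissipative operators [12].

**Lemma 1.** *Let $t_f=1$ and $v_1,\dots,v_r\in\mathcal L_2^m$. Let $\mathcal P$ be the orthogonal projection onto the closed span of the signals $\mathcal D_\tau v_i$, $0\le\tau\le1$.*

*(a) Every orthonormal family $(e_i)$ in $\mathbb R^m$ satisfies $\sum_i\|\mathcal Pe_i\|^2\le r$.*

*(b) For $e\in\mathbb R^m$, the kernel $a=e-\mathcal J\mathcal Pe$ satisfies $a'*v_i=0$ for all $i$.*

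*Proof.* Let $L$ be a power of two and $\mathcal S=\mathcal D_{1/L}$. The span of the signals $\mathcal S^jv_i$ is $\mathcal S$-invariant and has dimension at most $rL$. Let $\mathcal P_L$ project onto it. Since $\mathcal S$ is nilpotent, $\operatorname{tr}(\mathcal P_L\mathcal S^j\mathcal P_L)=0$ for $j\ge1$.

The orthogonal projection onto the $1/L$-periodic signals is

$$
\Pi=\frac1L\Big(I+\sum_{j=1}^{L-1}(\mathcal S^j+\mathcal S^{*j})\Big).
$$

Constants are periodic, so

$$
\sum_i\|\mathcal P_Le_i\|^2\le\operatorname{tr}(\mathcal P_L\Pi\mathcal P_L)=\frac{\operatorname{rank}\mathcal P_L}{L}\le r.
$$

The ranges of $\mathcal P_L$ increase with $L$, and $\tau\mapsto\mathcal D_\tau v_i$ is continuous. Hence $\mathcal P_L\to\mathcal P$ strongly, which proves (a).

For (b), note that $(a'*v_i)(t)=\langle(I-\mathcal P)e,\mathcal D_{1-t}v_i\rangle=0$. ∎

### 2.2 Problem statement

An *experiment* selects $v\in\mathcal L_2^m$ and $\sigma\in\{0,1\}$, and returns the whole signal $\mathcal Gv+\sigma d$. For (3), this is a run from rest or from $x_0$, as in [1]. A *method* performs $N$ experiments and then returns a control. Each choice may depend arbitrarily on earlier observations. Computation, input amplitude and bandwidth are unrestricted.

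We write $J^\star=J(u^\star)$. When $J^\star>0$, the relative optimality gap is

$$\Delta(u)=\frac{J(u)-J^\star}{J^\star}.$$

## 3 Symmetric systems

**Assumption 1.** There is a known diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma D'=D\Sigma$ and $\Sigma g'(t)=g(t)\Sigma$.

We call such plants *symmetric*. By (4), they satisfy

$$\mathcal G^*=\Sigma\mathcal J\mathcal G\mathcal J\Sigma, \tag{5}$$

so one experiment evaluates the adjoint.

Put $\mathcal W=Q^{1/2}\mathcal GR^{-1/2}$, $b=Q^{1/2}d$ and $\bar u=R^{1/2}u$. We call $\|\mathcal W\|$ the *weighted gain*. Since $2J=\|\mathcal W\bar u+b\|^2+\|\bar u\|^2$,

$$
\begin{aligned}
\bar u^\star&=-(I+\mathcal W^*\mathcal W)^{-1}\mathcal W^*b,\\
2J^\star&=\langle b,(I+\mathcal W\mathcal W^*)^{-1}b\rangle,\\
2(J(u)-J^\star)&=\|\bar u-\bar u^\star\|^2+\|\mathcal W(\bar u-\bar u^\star)\|^2.
\end{aligned}\tag{6}
$$

**Lemma 2.** *If $\bar u=(I-\chi(\mathcal W^*\mathcal W))\bar u^\star$ for a real polynomial $\chi$, then*

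$$J(u)-J^\star\le J^\star\max_{\lambda\in\operatorname{spec}\mathcal W\mathcal W^*}\lambda\chi(\lambda)^2.$$

*Proof.* With $\mathcal Z=\mathcal W\mathcal W^*$, (6) gives $2(J(u)-J^\star)=\langle b,\mathcal Z\chi(\mathcal Z)^2(I+\mathcal Z)^{-1}b\rangle$. Compare this with $2J^\star$ by the spectral theorem. ∎

Let $s_k=\sinh((2k+1)\theta)$, and define a polynomial $\chi_k$ of degree $k$ by

$$
\chi_k(x^2)=\frac{(-1)^kT_{2k+1}(x/\gamma)}{s_kx}.
$$

Since $T_{2k+1}(i\sinh\theta)=i(-1)^ks_k$, we have

$$
\chi_k(-1)=1,\qquad \lambda\chi_k(\lambda)^2\le s_k^{-2}\quad(0\le\lambda\le\gamma^2). \tag{7}
$$

## 4 Main results

**Algorithm 1.**

1. Set $u_0=0$ and $k=0$, and measure the free response $y_0=d$.
2. Measure $\mathcal G^*Qy_k$ using (5). Put $r_k=-u_k-R^{-1}\mathcal G^*Qy_k$ and $\rho_k=\langle r_k,Rr_k\rangle$. If $\rho_k=0$, stop and keep $u_k$.
3. Put $p_k=r_k+(\rho_k/\rho_{k-1})p_{k-1}$, with $p_0=r_0$, and measure $\mathcal Gp_k$.
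4. Put $\alpha_k=\rho_k/(\langle p_k,Rp_k\rangle+\langle\mathcal Gp_k,Q\mathcal Gp_k\rangle)$.
5. Set $u_{k+1}=u_k+\alpha_kp_k$ and $y_{k+1}=y_k+\alpha_k\mathcal Gp_k$. Increase $k$ and return to step 2.

The control $u_k$ costs at most $2k+1$ experiments.

**Theorem 1.** *Let Assumption 1 hold and let measurements be exact. Suppose $\|\mathcal W-\mathcal F\|\le\gamma$ for an operator $\mathcal F$ of rank at most $\nu$. Then, for $k\ge\nu$,*

$$
\tfrac12\|R^{1/2}(u_k-u^\star)\|^2\le J(u_k)-J^\star\le\frac{J^\star}{\sinh^2((2(k-\nu)+1)\theta)}. \tag{8}
$$

*In particular, if $\|\mathcal W\|\le\gamma$, then $N=2k+1$ experiments give $J(u_k)\le\coth^2(N\theta)J^\star$.*

*Proof.* In the variable $\bar u$, Algorithm 1 is the conjugate gradient method for $(I+\mathcal W^*\mathcal W)\bar u=-\mathcal W^*b$. Its $k$th iterate minimizes $J$ over the span of $(\mathcal W^*\mathcal W)^j\mathcal W^*b$, $j<k$ [13]. This span contains every signal of Lemma 2 with $\deg\chi\le k$ and $\chi(-1)=1$.

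The spectral subspace of $\mathcal W\mathcal W^*$ for $(\gamma^2,\infty)$ meets $\ker\mathcal F^*$ only in zero. It therefore has dimension $\ell\le\nu$. Let $\lambda_1,\dots,\lambda_\ell$ be the corresponding eigenvalues. Following the usual treatment of outliers [14], take

$$
\chi(\lambda)=\chi_{k-\nu}(\lambda)\prod_{i=1}^{\ell}\frac{\lambda_i-\lambda}{\lambda_i+1}.
$$

The product equals one at $-1$, vanishes at each $\lambda_i$, and lies in $[0,1]$ on $[0,\gamma^2]$. Now apply Lemma 2, (7) and (6). ∎

**Remark 1 (Comparison).** The algorithm uses neither $\gamma$ nor $\nu$, and starts from $x_0$ only once. Its error bound decays like $e^{-2k\theta}$, where $e^{-2\theta}=\gamma^2/(1+\sqrt{1+\gamma^2})^2$. This factor is smaller than that of [1] for every $\gamma$. A spectral analysis of the iteration in [1] would improve its order from $\gamma^4$ to $\gamma^2$, whereas (8) gives order $\gamma$.

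### 4.1 Optimality among all deterministic methods

**Theorem 2.** *Let $Q=R=I$, and fix any horizon $t_f$ and signature $\Sigma$. For every $\gamma>0$ there is a constant $C_0$, depending only on $\gamma$, with the following property. If $N\ge3$ is odd and $m\ge C_0N$, then for every deterministic method with $N$ exact experiments there is a symmetric plant (2), with $\|\mathcal G\|\le\gamma$ and $d\neq0$, on which the returned control satisfies*

$$
\Delta(u)\ge\frac{\exp\big(-C_0N\sqrt{N/m}\big)}{\sinh^2(N\theta)}. \tag{9}
$$

As in [7], the plant is a chain that reveals one link per experiment. Here each link must be a causal convolution that annihilates all delays of the earlier inputs. Lemma 1 provides such links close to double integrators.

We need two computations, proved in the appendix.

**Lemma 3.** *Let $t_f=1$. The operator $\mathcal J\mathcal V^2$ on scalar signals is self-adjoint with norm $\mu>1/4$. The operator $\Gamma=\mathcal J\mathcal V^2/\mu$ fixes a unit vector $\phi$ and has norm at most $1/3$ on $\phi^\perp$.*

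Put $\beta_1=\beta_N=1/\sqrt2$, and $\beta_j=1/2$ for $1<j<N$. For $0\le j\le N$, let $M_j$ be the skew-symmetric tridiagonal matrix indexed by $0,\dots,j$ with $[M_j]_{l,l-1}=\beta_l$. Define

$$
f_j(x)=\beta_jx\,[(I-xM_j)^{-1}]_{jj}\quad(j\ge1),\qquad \Phi_j=\prod_{l=1}^jf_l(\gamma),\qquad\Phi_0=1.
$$

**Lemma 4.** *Let $N\ge3$ be odd.*

*(a) $\|M_j\|\le1$ and $f_j(\gamma)\ge\gamma/(2+2\gamma^2)$.*

*(b) The entries $(0,0)$ and $(N,N)$ of $(I-\gamma M_N)^{-1}$ have a common value $\varrho\ge1/(1+\gamma^2)$. The entry $(N,0)$ equals $\Phi_N=\varrho/\sinh(N\theta)$.*

*(c) There is $q\in(0,1)$, depending only on $\gamma$, such that for $|x|\le\gamma/3$ and $0\le l\le j\le N$,*

$$\prod_{i=l+1}^j\frac{|f_i(x)|}{f_i(\gamma)}\le4(1+\gamma^2)^2q^{j-l}.$$

*Proof of Theorem 2.* Rescaling time preserves gains and gaps, so take $t_f=1$. Put $\eta=\sqrt{8N/m}$. Constants in $O(\cdot)$ depend only on $\gamma$. By choosing $C_0\ge10$ large, we may assume that $\eta$ is below any positive threshold depending only on $\gamma$.

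Split $\mathbb R^m=X_0\oplus X_1$ into coordinate subspaces of dimension at least $\lfloor m/2\rfloor$, and write $X_j=X_{j\bmod2}$. Let $\Lambda$ equal $I$ on $X_0$ and $-I$ on $X_1$. Denote the experiments by $(v_j,\sigma_j)$, $0\le j<N$, and the returned control by $v_N$.

*Step 1: construction of the plant.* Set $w_{-1}=0$. For $j=0,\dots,N$, do the following once the method has announced $v_j$.

Apply Lemma 1 to the $X_j$-components of $v_0,\dots,v_j,w_{j-1}$, and call the projection $\mathcal P_j$. There are at most $N+2$ generators. The linear conditions

$$e'e_l=0,\qquad\langle\mathcal P_je,\mathcal P_le_l\rangle=0\qquad(l<j)$$

define a subspace of $X_j$ of dimension at least $\lfloor m/2\rfloor-2N\ge m/4$. By Lemma 1(a), it contains a unit vector $e_j$ with $\|\mathcal P_je_j\|^2\le4(N+2)/m\le\eta^2$. The kernel $a_j=e_j-\mathcal J\mathcal P_je_j$ takes values in $X_j$, and Lemma 1(b) gives

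$$
a_j'*v_l=0\quad(l\le j),\qquad a_j'*w_{j-1}=0. \tag{10}
$$

Put $b=\phi e_0$, $\kappa=\gamma/(\mu+3\eta)$ and $\mathcal K_0=0$. For $j\ge1$, define

$$
\mathcal B_jv=\kappa\beta_j\mathcal J(a_j*a_{j-1}'*v),\qquad
\mathcal K_j=\mathcal K_{j-1}+\mathcal B_j-\mathcal B_j^*.
$$

By (4), $\mathcal B_j^*v=\kappa\beta_j\mathcal J(a_{j-1}*a_j'*v)$. Since $\mathcal K_j$ is skew-adjoint, $\mathcal R_j=(I-\mathcal K_j)^{-1}$ exists and has norm at most one. Set $w_j=\mathcal R_jb$. If $j<N$, answer the experiment with $\Sigma\Lambda\mathcal J(\mathcal K_jv_j+\sigma_jb)$.

After the last step, define

$$\mathcal G=\Sigma\Lambda\mathcal J\mathcal K_N,\qquad d=\Sigma\Lambda\mathcal Jb.$$

By (10), $\mathcal K_Nv_j=\mathcal K_jv_j$. Thus every answer is an exact response of this plant. The convolution kernel of $\mathcal J\mathcal K_N$ is skew-symmetric and anticommutes with $\Lambda$. Its product with $\Lambda$ is therefore symmetric, and Assumption 1 holds.

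*Step 2: comparison with a chain of double integrators.* The signals $\mathcal J\mathcal P_le_l$ are orthogonal and have norm at most $\eta$. For every complex vector $c$, the combination $\sum_lc_l\mathcal J\mathcal P_le_l$ thus has $L_1$ norm at most $\eta\|c\|$. Hence the matrix kernel with these columns, extended by zero, has a Fourier transform of norm at most $\eta$ at every frequency.

Put $E_j=[e_0\ \cdots\ e_j]$. By Plancherel's theorem, convolution with $[a_0\ \cdots\ a_j]$ is within $\eta$ of $E_j\mathcal V$ in operator norm. The same holds for the transposed kernels. Since $\|\mathcal V\|\le1$ and $\|M_j\|\le1$,

$$\|\mathcal K_j/\kappa-\mu\Gamma\otimes E_jM_jE_j'\|\le2\eta+\eta^2\le3\eta.$$

In particular, $\|\mathcal G\|\le\kappa(\mu+3\eta)=\gamma$.

Define

$$
\mathcal K_j^0=\gamma\Gamma\otimes E_jM_jE_j',\qquad
\mathcal B_j^0=\gamma\beta_j\Gamma\otimes e_je_{j-1}',\qquad
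\mathcal R_j^0=(I-\mathcal K_j^0)^{-1}.
$$

The preceding estimate, its analogue for $\mathcal B_j$, and the resolvent identity show that

$$
\|\mathcal K_j-\mathcal K_j^0\|,\quad\|\mathcal B_j-\mathcal B_j^0\|,\quad\|\mathcal R_j-\mathcal R_j^0\|\ \le\ 6\kappa\eta\le24\gamma\eta. \tag{11}
$$

*Step 3: the effect of the last link.* This effect is exponentially small in $N$, so we need to control relative errors. Let $h_j=w_j-w_{j-1}$, so that $h_0=b$. By (10), $\mathcal B_j^*w_{j-1}=0$ and $\mathcal B_jw_{j-2}=0$. Hence $(I-\mathcal K_j)h_j=(\mathcal B_j-\mathcal B_j^*)w_{j-1}=\mathcal B_jh_{j-1}$, which gives the exact recursion

$$h_j=\mathcal R_j\mathcal B_jh_{j-1}. \tag{12}$$

Put

$$H_j=\|h_j\|/\Phi_j,\qquad\xi_j=e_j'h_j/\Phi_j,\qquad c_j=\langle\phi,\xi_j\rangle.$$

Then $\xi_0=\phi$ and $H_0=c_0=1$. Every signal $h$ satisfies

$$e_j'\mathcal R_j^0\mathcal B_j^0h=f_j(\gamma\Gamma)e_{j-1}'h,\qquad\|\mathcal R_j^0\mathcal B_j^0h\|\le\gamma\|e_{j-1}'h\|.$$

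Therefore (11), (12) and Lemma 4(a) give

$$
\xi_j=\frac{f_j(\gamma\Gamma)}{f_j(\gamma)}\xi_{j-1}+O(\eta H_{j-1}),\qquad H_j=O(\|\xi_{j-1}\|+\eta H_{j-1}).
$$

The operator $f_j(\gamma\Gamma)/f_j(\gamma)$ fixes $\phi$ and preserves $\phi^\perp$. Iterating on $\phi^\perp$ with Lemmas 3 and 4(c) yields

$$\|\xi_j-c_j\phi\|=O\Big(\eta\sum_{l=1}^jq^{j-l}H_{l-1}\Big).$$

Consequently, for some $C_1\ge1$ depending only on $\gamma$,

$$
|c_j-c_{j-1}|\le C_1\eta H_{j-1},\qquad
H_j\le C_1|c_{j-1}|+C_1\eta\sum_{l<j}q^{j-1-l}H_l. \tag{13}
$$

Let $s=1-4C_1^2\eta$. Take $\eta$ so small that $s\ge(1+q)/2$ and $4C_1\eta\le(1-q)/(1+q)$. We claim that

$$c_j\ge s\,c_{j-1}>0\quad(j\ge1),\qquad H_j\le4C_1c_j\quad(j\ge0). \tag{14}$$

The case $j=0$ is clear. If the claim holds below $j$, the first inequality in (13) gives $c_j\ge sc_{j-1}$. Since $c_l\le s^{-(j-1-l)}c_{j-1}$ for $l<j$, the second gives

$$
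H_j\le C_1c_{j-1}\Big(1+\frac{4C_1\eta}{1-q/s}\Big)\le2C_1c_{j-1}\le4C_1c_j.
$$

This proves (14), and so $c_N\ge s^N$.

*Step 4: the optimality gap.* Write $\mathcal K=\mathcal K_N$ and $\mathcal R=\mathcal R_N$. Since $2J(u)=\|\mathcal Ku+b\|^2+\|u\|^2$ and $\mathcal K^*=-\mathcal K$, (6) becomes

$$
u^\star=\mathcal K(I-\mathcal K^2)^{-1}b,\qquad2J^\star=\|\mathcal Rb\|^2,\qquad2(J(u)-J^\star)=\|(I+\mathcal K)(u-u^\star)\|^2.
$$

For any signals $z\ne0$ and $v$, we have $\langle z,v\rangle=\langle\mathcal Rz,(I+\mathcal K)v\rangle$. Hence

$$
\sqrt{\Delta(u)}\ge\frac{|\langle z,u^\star-u\rangle|}{\|\mathcal Rz\|\,\|\mathcal Rb\|}. \tag{15}
$$

Take $z=\mathcal J(a_N*\mathcal V\phi)/\mu$. Then $\|z-\phi e_N\|\le4\eta$. By (4) and (10), $z$ is orthogonal to $v_N$ and $w_{N-1}$.

The operator $\mathcal K$ exchanges $X_0$-valued and $X_1$-valued signals. Thus $u^\star$ is the $X_1$-component of $w_N=(I+\mathcal K)(I-\mathcal K^2)^{-1}b$. As $N$ is odd, $z$ is $X_1$-valued. It follows from (14) that

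$$
\langle z,u^\star-v_N\rangle=\langle z,h_N\rangle\ge\Phi_N(c_N-4\eta H_N)\ge\Phi_Ns^N(1-16C_1\eta).
$$

Finally, skew-adjointness gives $\|\mathcal R_N^0v\|^2=\langle v,\mathcal R_N^0v\rangle$. By Lemma 4(b) and (11), both norms in the denominator of (15) are at most $\sqrt\varrho\,(1+O(\eta))$. Therefore

$$\sqrt{\Delta(v_N)}\ge e^{-O(N\eta)}\frac{\Phi_N}{\varrho}=\frac{e^{-O(N\eta)}}{\sinh(N\theta)}.$$

This is (9) after enlarging $C_0$. ∎

**Corollary 1.** *Fix $\gamma>0$ and $Q=R=I$. Consider deterministic methods with exact experiments on symmetric plants (2) with $\|\mathcal G\|\le\gamma$ and $d\ne0$.*

*(a) For odd $N\ge3$, the minimax gap is $(1+o(1))/\sinh^2(N\theta)$ as $m/N^3\to\infty$.*

*(b) For $0<\varepsilon<\min\{\gamma^2,1/2\}$, the least number $N^\star$ of experiments that guarantees $\Delta\le\varepsilon$ is $\Theta(\min\{m,\log(1/\varepsilon)\})$, with constants depending only on $\gamma$.*

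*(c) If $\varepsilon\to0$ and $m/\log(1/\varepsilon)\to\infty$, then $N^\star\sim\log(1/\varepsilon)/(2\theta)$.*

*Proof.* Part (a) combines Theorems 1 and 2. Identification gives $N^\star\le m+1$, and Theorem 1 gives $N^\star\le\log(1/\varepsilon)/(2\theta)+O(1)$. The two plants $\mathcal G=\pm\gamma I$ with a common $d$ show that $N^\star\ge1$.

Let $N$ be the least odd integer with $N\ge\max\{N^\star,3\}$, so that $N\le N^\star+2$. By Theorem 2, either $m<C_0N$, or $m\ge C_0N$ and

$$\log(1/\varepsilon)\le N\big(2\theta+C_0\sqrt{N/m}\big).$$

Together with the upper bounds, this proves (b) and (c). ∎

**Remark 2 (Feedback).** Theorem 2 also holds if causal output feedback is allowed during experiments. Use the horizon $[0,2]$ and delay both $\mathcal G$ and $d$ by one. The output vanishes on $[0,1]$, and later inputs do not affect it. Feedback then provides no additional information.

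### 4.2 Necessity of symmetry

By (6), the zero input achieves $J(0)\le(1+\gamma^2)J^\star$ whenever $\|\mathcal W\|\le\gamma$. Without symmetry, any fixed improvement of this guarantee costs order $m$ experiments.

**Theorem 3.** *Let $Q=R=I$, $\gamma>0$ and $N<m$. For every deterministic method with $N$ exact experiments, even one that is given $d$, there is a plant (2), not necessarily symmetric, with $\|\mathcal G\|\le\gamma$, on which the returned control $u$ is not optimal and*

$$
\frac{J(u)}{J^\star}\ge\frac{1+\gamma^2}{1+2\pi\gamma^2\sqrt{N/m}}.
$$

*Thus, when $d$ is given, finding $u^\star$ deterministically takes exactly $m$ experiments in the worst case.*

*Proof.* Take $t_f=1$. The norm $\|\mathcal V\|=2/\pi$ is attained at $\psi(t)=\sqrt2\cos(\pi t/2)$. Fix a unit vector $c$, put $d=c\,\mathcal J\psi$, and answer every experiment as if $\mathcal G=0$.

Let $\eta=\sqrt{N/m}<1$. Lemma 1 gives a unit vector $e$ and a kernel $a$ with $\|a-e\|\le\eta$ that annihilates all the inputs. Both plants

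$$\mathcal G_\pm v=\pm\frac{\gamma}{2/\pi+\eta}\,c\,(a'*v)$$

have gain at most $\gamma$, agree with the data, and have the same optimal cost. By the parallelogram law, $2J(u)\ge1$ on one of them.

By (4) and $\|a*\psi\|\ge2/\pi-\eta$, we have $\|\mathcal G_\pm^*d\|^2\ge\gamma^2(1-2\pi\eta)$. Hence

$$
2J^\star\le1-\frac{\|\mathcal G_\pm^*d\|^2}{1+\gamma^2}\le\frac{1+2\pi\gamma^2\eta}{1+\gamma^2}.
$$

If $a*\psi=0$, differentiation gives $\sqrt2a+a*\dot\psi=0$, and Gronwall's inequality forces $a=0$. This contradicts $\eta<1$. So $\mathcal G_\pm^*d\ne0$ and $2J^\star<1$, which shows that $u$ is not optimal. Conversely, $m$ step responses determine $\mathcal G$. ∎

### 4.3 Measurement noise

Algorithm 1 is nonlinear in the data. If a gain bound is known, Chebyshev semi-iteration [15] gives the same guarantee and retains the unbiasedness established in [1].

Let $\mathcal T(u)=-R^{-1}\mathcal G^*Q(\mathcal Gu+d)$ be the operator of [1], which is evaluated by two experiments. Starting from $u_{-1}=u_0=0$, set

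$$
u_{k+1}=u_k+\frac{s_{k-1}}{s_{k+1}}(u_k-u_{k-1})+\frac{4s_k}{\gamma^2s_{k+1}}\big(\mathcal T(u_k)-u_k\big). \tag{16}
$$

**Theorem 4.** *Let Assumption 1 hold and $\|\mathcal W\|\le\gamma$. After $2k$ exact experiments, (16) satisfies (8) with $\nu=0$.*

*Suppose instead that the measured outputs carry additive zero-mean noises $\zeta$, independent across experiments, with $\mathbb E\|\zeta\|^2\le S$. Then the noisy iterates $\tilde u_k$ satisfy $\mathbb E\tilde u_k=u_k$ and*

$$
\mathbb E\|R^{1/2}(\tilde u_k-u_k)\|^2\le\frac{16S}{\gamma^4}\big(\gamma^2\|Q\|+\|R^{-1}\|\big)\sum_{l\ge1}l^2e^{-4l\theta}<\infty.
$$

*Proof.* See Appendix A.3. ∎

For finite-dimensional plants, a lower bound must allow some measurement error. Indeed, an initial period of zero input followed by staggered steps identifies (3) by analytic continuation. Any positive error level removes this shortcut.

**Proposition 1.** *Let $Q=R=I$, let $N\ge3$ be odd, and let $\gamma,\delta>0$. Allow an adversarial error of norm at most $\delta(\|v\|+\|d\|)$ in an experiment with input $v$.*

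*(a) Theorem 2 holds with a symmetric plant of the form (3), of unrestricted order, and with $C_0$ independent of $\delta$.*

*(b) Let $\varepsilon\in(0,1)$, and let $m$ be sufficiently large in terms of $N,\gamma,\delta,\varepsilon$. For every randomized method with $N$ experiments, there are a symmetric plant (3) of gain at most $\gamma$ and admissible errors such that $\Delta(u)\ge(1-\varepsilon)/\sinh^2(N\theta)$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix A.4. ∎

## 5 Extension to infinite-horizon problems and state feedback

Consider (3) with $D=0$ and exact measurements. The finite-rank term in Theorem 1 absorbs the growth of unstable plants.

**Lemma 5.** *The splitting required in Theorem 1 exists for every $t_f$ in each of the following cases.*

*(a) $A$ has no imaginary-axis eigenvalues, $\nu$ counts its right-half-plane eigenvalues with multiplicity, and $\gamma\ge\sup_{\omega\in\mathbb R}\|Q^{1/2}C(i\omega I-A)^{-1}BR^{-1/2}\|$.*

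*(b) $A$ is arbitrary, $\nu=n\lfloor t_f\rfloor$, and $\gamma$ bounds the weighted gain on $[0,1]$.*

*Proof.* For (a), let $\Pi_+$ be the unstable spectral projection of $A$. The kernel $Ce^{A(t-\tau)}\Pi_+B$ on the whole square $[0,t_f]^2$ defines an operator of rank at most $\nu$. Subtracting it from $\mathcal G$ leaves the compression of a two-sided convolution. Its kernel is $Ce^{At}(I-\Pi_+)B$ for $t>0$ and $-Ce^{At}\Pi_+B$ for $t<0$. This kernel is integrable with Fourier transform $C(i\omega I-A)^{-1}B$, so Plancherel's theorem gives the bound.

For (b), reset the state to zero at all integer times. The resulting operator is block diagonal and has weighted gain at most $\gamma$. Its difference from $\mathcal G$ depends on the input only through the states $x(1),\dots,x(\lfloor t_f\rfloor)$ reached from rest. ∎

**Assumption 2.** $(A,B)$ is stabilizable and $(A,Q^{1/2}C)$ is detectable.

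Let $P(t)$ solve the Riccati differential equation with $P(t_f)=0$, and let $P_\infty$ be the stabilizing solution of the algebraic equation. Under Assumption 2, it is known [16] that

$$0\preceq P(t)\preceq P_\infty,\qquad\|P(t)-P_\infty\|\le c_Pe^{-\ell(t_f-t)}, \tag{17}$$

with $c_P,\ell>0$ independent of $t$ and $t_f$. Put $K(t)=R^{-1}B'P(t)$, $K_\infty=R^{-1}B'P_\infty$ and $x_\infty(t)=e^{(A-BK_\infty)t}x_0$.

Fix $\bar t>0$ and take $t_f\ge\bar t$. Apply the control $u_k$ of Algorithm 1 from $x_0$ and, as in [1], record the state $x_k$. Define

$$
K_{k,t_f}=-\Big(\int_0^{\bar t}u_kx_k'\,dt\Big)\Big(\int_0^{\bar t}x_kx_k'\,dt\Big)^{-1}.
$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, and suppose $X=\int_0^{\bar t}x_\infty x_\infty'\,dt\succ0$. Take $\gamma>0$ and $\nu$ from Lemma 5. There are $\epsilon_0,c>0$, independent of $k$ and $t_f$, such that whenever*

$$\epsilon:=e^{-2\theta(k-\nu)}+e^{-\ell t_f}\le\epsilon_0,$$

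*the gain $K_{k,t_f}$ is well defined and $\|K_{k,t_f}-K_\infty\|\le c\,\epsilon$. In particular, accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ experiments of length $O(\log(1/\varepsilon))$, with plant-dependent constants.*

*Proof.* Taking $\epsilon_0<1$ ensures $k\ge\nu$. Completion of squares gives

$$2(J(u_k)-J^\star)=\int_0^{t_f}\|R^{1/2}(u_k+K(t)x_k)\|^2dt,$$

and $2J^\star\le x_0'P_\infty x_0$. From now on, take signal norms over $[0,\bar t]$. By (8) and (17), the signal $e=u_k+K_\infty x_k$ satisfies $\|e\|=O(\epsilon)(1+\|x_k\|)$.

Since $\dot x_k=(A-BK_\infty)x_k+Be$, we also have $\|x_k-x_\infty\|=O(\|e\|)$. For small $\epsilon$, these two estimates imply $\|e\|+\|x_k-x_\infty\|=O(\epsilon)$. Thus $\int_0^{\bar t} x_kx_k'\,dt\succeq X/2$, and

$$K_{k,t_f}-K_\infty=-\Big(\int_0^{\bar t}ex_k'\,dt\Big)\Big(\int_0^{\bar t}x_kx_k'\,dt\Big)^{-1}=O(\epsilon).$$

The last claim follows from Lemma 5(b). ∎

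**Remark 3 (Assumptions).** The condition $X\succ0$ follows from the rank condition that [1] imposes on samples of the optimal trajectory. The small-gain condition of [1] is no longer needed. For unstable plants, the experimental signals may grow exponentially with $t_f$, and Theorem 5 makes no claim about noise.

## 6 Example

Let $Q=R=I$, $\gamma=10$ and $\varepsilon=10^{-6}$. Then $\theta\approx0.099834$ and $\sinh(75\theta)<10^3<\sinh(77\theta)$. Algorithm 1 guarantees this gap with 77 experiments, and (16) does so with 76. By Theorem 2, no deterministic method can guarantee it with 75 on all symmetric plants (2) of this gain once $m$ is large. The contraction estimate of [1], started from zero, certifies the same gap after about $3.7\times10^5$ experiments.

## 7 Conclusion

For symmetric convolution systems of gain at most $\gamma$ with unit weights, the best deterministic cost ratio after an odd number $N\ge3$ of experiments tends to $\coth^2(N\operatorname{arsinh}(1/\gamma))$ as $m\to\infty$. Without symmetry, the corresponding limit is $1+\gamma^2$, which needs no experiments at all. The constant $C_0$ in our lower bound depends on $\gamma$. The regime in which $\gamma$ grows while $N$ is comparable to $m$ remains open.

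## A Appendix

### A.1 Proof of Lemma 3

The operator $\mathcal J\mathcal V^2$ has the symmetric kernel $(1-t-\tau)_+$, whose squared Hilbert–Schmidt norm is $1/12$. Its Rayleigh quotient at the function $1-t$ is $(11/120)/(1/3)=11/40$. Hence its largest eigenvalue satisfies $\mu\ge11/40$. Every other eigenvalue $\lambda$, counted with multiplicity, satisfies

$$\frac{\lambda^2}{\mu^2}\le\frac1{12\mu^2}-1\le\frac{37}{363}<\frac19.\qquad∎$$

### A.2 Proof of Lemma 4

The entrywise absolute value of $M_N$ is symmetric and fixes the positive vector $(1,\sqrt2,\dots,\sqrt2,1)'$. Its norm is therefore one, and so $\|M_j\|\le1$.

The determinants $F_j(x)=\det(I-xM_j)$ satisfy

$$F_{-1}=F_0=1,\qquad F_j=F_{j-1}+\beta_j^2x^2F_{j-2},\qquad f_j=\beta_jxF_{j-1}/F_j.$$

Thus $F_{j-1}\le F_j\le(1+x^2)F_{j-1}$, which completes (a).

The sequence $(\beta_j)$ is unchanged by reversal. Cramer's rule shows that both diagonal entries in (b) equal $\varrho=F_{N-1}(\gamma)/F_N(\gamma)$. It also shows that the entry $(N,0)$ equals $2^{1-N}\gamma^N/F_N(\gamma)=\Phi_N$.

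Put $\tau_j=(e^{j\theta}+(-1)^je^{-j\theta})/2$, so that $\tau_{j+1}=2\tau_j/\gamma+\tau_{j-1}$. Induction from $j=0,1$ gives

$$F_j(\gamma)=2(\gamma/2)^{j+1}\tau_{j+1}\qquad(0\le j<N).$$

Hence $\Phi_N/\varrho=1/\tau_N=1/\sinh(N\theta)$, which proves (b).

For (c), let $\lambda(x)=(1+\sqrt{1+x^2})/2$, the larger root of $\lambda^2=\lambda+x^2/4$. For $|x|\le\gamma$ and $0\le j<N$, induction gives $\lambda^j\le F_j\le(1+\gamma^2)\lambda^j$. The last step of the recurrence gives $\lambda^N\le F_N\le2(1+\gamma^2)\lambda^N$. The product in (c) therefore equals

$$
\Big(\frac{|x|}\gamma\Big)^{j-l}\frac{F_l(x)F_j(\gamma)}{F_j(x)F_l(\gamma)}\le4(1+\gamma^2)^2\Big(\frac{|x|\lambda(\gamma)}{\gamma\lambda(x)}\Big)^{j-l}.
$$

Since $x/\lambda(x)$ is strictly increasing for $x\ge0$, we may take $q=\lambda(\gamma)/(3\lambda(\gamma/3))<1$. ∎

### A.3 Proof of Theorem 4

The identity $T_{j+2}=2T_2T_j-T_{j-2}$ gives

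$$s_{k+1}\chi_{k+1}=2(1-2\lambda/\gamma^2)s_k\chi_k-s_{k-1}\chi_{k-1},\qquad\chi_{-1}=\chi_0=1.$$

We also have

$$s_{k+1}+s_{k-1}=2(1+2/\gamma^2)s_k,\qquad R^{1/2}(\mathcal T(u)-u)=-(I+\mathcal W^*\mathcal W)(\bar u-\bar u^\star).$$

Induction in (16) now yields $\bar u_k-\bar u^\star=-\chi_k(\mathcal W^*\mathcal W)\bar u^\star$. Lemma 2 and (7) prove the first claim.

The two noises in iteration $j$ perturb $R^{1/2}\mathcal T$ by

$$\zeta_j=-\mathcal W^*Q^{1/2}\zeta_{1,j}-R^{-1/2}\Sigma\mathcal J\zeta_{2,j}.$$

These signals are independent and centered, with $\mathbb E\|\zeta_j\|^2\le S(\gamma^2\|Q\|+\|R^{-1}\|)$. Solving the forced three-term recurrence gives

$$
R^{1/2}(\tilde u_k-u_k)=\frac4{\gamma^2}\sum_{j<k}\frac{s_j}{s_k}U_{k-1-j}\big(I-2\mathcal W^*\mathcal W/\gamma^2\big)\zeta_j.
$$

The right-hand side has mean zero. The variance bound follows from independence, $|U_{l-1}|\le l$ on $[-1,1]$, and $s_j/s_k\le e^{-2\theta(k-j)}$. ∎

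### A.4 Proof of Proposition 1

(a) Take the plant constructed in Theorem 2. Approximate the symmetric kernel $\Sigma g$ in $L_1$ by symmetric matrix polynomials, rescaling slightly to keep the gain at most $\gamma$. Approximate $d$ in $L_2$ by vector polynomials. Each resulting plant is realized by a chain of integrators with a suitable input matrix and initial state.

For a close enough approximation, the original answers have admissible errors, so the method returns the same control. The gap of a fixed control is continuous in $(\mathcal G,d)$ by (6). Hence (9) holds with $2C_0$ in place of $C_0$.

(b) We use random orthonormal directions, as in [17]. Draw $e_0,\dots,e_N$ successively, with $e_j$ uniform on the unit sphere of $X_j$ orthogonal to the earlier vectors. Put $\mathcal K_j=\gamma E_jM_jE_j'$ and $b=e_0$. The plant $\mathcal G=\Sigma\Lambda\mathcal K_N$, $d=\Sigma\Lambda b$ is symmetric, has the form (3), and has gain at most $\gamma$.

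Consider the run in which experiment $j$ is answered by $\Sigma\Lambda(\mathcal K_jv_j+\sigma_jb)$. Then $v_j$ depends only on the method's random seed and on $e_0,\dots,e_{j-1}$. Conditionally on these,

$$\mathbb E\|e_l'v_j\|^2\le\frac{\|v_j\|^2}{\lfloor m/2\rfloor-N}\qquad(j\le l\le N).$$

Fix $\delta_1>0$. For large $m$, Markov's inequality and a union bound show that $\|e_l'v_j\|\le\delta_1\|v_j\|$ for all $j\le l\le N$, with probability at least $1-\varepsilon$. By averaging, some fixed choice of the directions has this property with the same probability over the seed.

On this event, $\|(\mathcal K_N-\mathcal K_j)v_j\|\le2N\gamma\delta_1\|v_j\|$. The answers are thus admissible for small $\delta_1$. The adversary uses them while they are admissible and answers exactly afterwards.

If $\Delta(v_N)\ge\gamma^2$, the claimed bound holds. Otherwise $\|v_N\|^2\le2J(v_N)\le1+\gamma^2$. Applying (15) with $z=e_N$ and using Lemma 4(b), we obtain

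$$\sqrt{\Delta(v_N)}\ge\frac{\Phi_N-\delta_1\sqrt{1+\gamma^2}}{\varrho}.$$

The right-hand side tends to $1/\sinh(N\theta)$ as $\delta_1\to0$. ∎
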